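# A Note on the Exact Approximation Threshold of the Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best base $c$ for which the *Balanced Minimum Evolution Problem* (BMEP) on $n$ taxa admits a polynomial-time $O(c^n)$-approximation was known to lie between $2^{1/6}$ and $2$, unless $\mathcal P=\mathcal{NP}$. We show that, under the same assumption, it equals $4^{1/3}\approx1.587$. A caterpillar obtained from a maximum spanning tree has ratio at most $n\,4^{n/3}$ on every instance. The matching lower bound holds even for positive dissimilarities. It uses the theorem, given in two 2026 preprints, that coloring 3-colorable graphs with any fixed number of colors is $\mathcal{NP}$-hard. This dependence is unavoidable: for rational $\alpha\in[0,1]$, the ratio $2^{2n/3-\Omega(n^{1/(1+\alpha)})}$ is achievable in polynomial time if and only if 3-colorable graphs on $m$ vertices can be colored with $O(m^\alpha)$ colors in polynomial time. Using the same hardness theorem, we also determine the best ratio for the fixed-tree BMEP, up to a factor $2^{\varepsilon n}$, for every efficiently constructible sequence of tree shapes.

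## 1 Introduction

Let $\Gamma=\{1,\dots,n\}$, with $n\ge3$, be a set of items, or *taxa*. Let $\mathbf D=\{d_{ij}\}$ be a symmetric nonnegative matrix on $\Gamma$ with zero diagonal. Write $\Theta_n$ for the set of *Unrooted Binary Trees* (UBTs) on $\Gamma$, that is, the trees with leaf set $\Gamma$ whose other vertices all have degree 3. If $\tau_{ij}$ counts the edges between $i$ and $j$ in $T$, the *Balanced Minimum Evolution Problem* (BMEP) reads

$$\min_{T\in\Theta_n}L_{\mathbf D}(T)=\sum_{i\in\Gamma}\sum_{j\ne i}d_{ij}\,2^{-\tau_{ij}}.\tag{1}$$

The objective is Pauplin's estimate of the length of a phylogeny [14]; see [4] for a survey. In the *Fixed-Tree BMEP* (FT-BMEP), the input also contains an unlabeled UBT $S$, the *shape*, and only the assignment of the items to its leaves is optimized.

Fiorini and Joret [9] gave a 2-approximation for metric instances. For general instances they excluded the ratio $c^n$ for some $c>1$, unless $\mathcal P=\mathcal{NP}$. Their proof covers every $c<2^{1/6}\approx1.122$. Frohn [10] adapted it to the FT-BMEP. On the positive side, Catanzaro, Pesenti, and Pisanu [6] showed that a sorted caterpillar solves the so-called nearly rooted instances. Applying this fact to each row of $\mathbf D$, they derived a guarantee $\rho$ for positive matrices. It never exceeds the quotient $d^+/d^-$ of the largest and smallest off-diagonal entries. They also discussed instances on which $\rho$ grows exponentially, under a block assumption on $\mathbf D$. In general their guarantee can be as large as $2^{n-o(n)}$ (Remark 4.3), and we know of no earlier algorithm with a base below 2.

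We determine how far this guarantee can be improved in the exponential regime. We extend the sorted caterpillar of [6] to arbitrary matrices and prove that it has ratio at most $n\,4^{n/3}$ (Proposition 4.2). We then prove that, unless $\mathcal P=\mathcal{NP}$, the best base for positive instances with $d^+/d^-\le2^{\beta n}$ is exactly

$$2^{\min\{\beta,\,2/3\}}$$

for every rational $\beta>0$ (Corollary 5.3). Thus, the base provided by [6] is optimal for $\beta\le2/3$, and beyond that point the new algorithm has the optimal base. The lower bound relies on a coloring theorem from the recent preprints [8, 13]. Refereed results alone give the base $2^{1/3}\approx1.260$ for general instances, which already improves on [9].

Two further results complete the picture. First, improving on $4^{n/3}$ is equivalent, in a quantitative sense, to coloring 3-colorable graphs with few colors (Proposition 6.1). Second, the exponent for the FT-BMEP is governed by a single parameter of the shape, namely the largest distance at which three leaves can be kept from one another (Corollary 7.2). The next section fixes the notation and states the known results on which the proofs depend.

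## 2 Notation, Definitions, and Prior Work

The entries of $\mathbf D$ are rational numbers encoded in binary, and we exclude the trivial case $\mathbf D=0$. We write $OPT$ for the optimal value and $\mu_i=\max_jd_{ij}$ for the largest entry of row $i$. Logarithms have base 2. The *threshold* of a class of instances is the infimum of the numbers $c$ such that some polynomial-time algorithm has ratio $O(c^n)$ on that class.

The *caterpillar with order* $x_1,\dots,x_n$ consists of a path $v_2,\dots,v_{n-1}$, the edges $x_qv_q$ for $2\le q\le n-1$, and the edges $x_1v_2$ and $x_nv_{n-1}$. In this tree, $x_p$ and $x_q$ are at distance at least $|p-q|$.

We use $\tau_{xy}$ for the distance between any two vertices of a tree. Any four vertices, not necessarily distinct, satisfy the four-point inequality [3]

$$\tau_{xy}+\tau_{zw}\le\max\{\tau_{xz}+\tau_{yw},\ \tau_{xw}+\tau_{yz}\}.\tag{2}$$

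The *eccentricity* of a leaf $x$ is $e(x)=\max_y\tau_{xy}$. If $a$ and $b$ are the ends of a longest path, then (2) with $z=a$ and $w=b$ gives

$$e(x)=\max\{\tau_{xa},\tau_{xb}\}.\tag{3}$$

For $2\le k\le n$, let $\gamma_k(T)$ be the largest $t$ such that $T$ has $k$ leaves at pairwise distance at least $t$.

Each inner vertex of a path in a UBT has exactly one edge off the path. We call the part of the tree beyond that edge a *pendant subtree*. It contains at least one leaf, and if it contains only one, then it consists of that leaf.

**Proposition 2.1** (Kraft equality; Catanzaro et al. [5]). *For every $T\in\Theta_n$ and $i\in\Gamma$, we have $\sum_{j\ne i}2^{-\tau_{ij}}=1/2$.*

Let $L_i^-$ and $L_i^+$ be the minimum and the maximum of $\sum_{j\ne i}d_{ij}2^{-\tau_{ij}}$ over $\Theta_n$.

**Proposition 2.2** (Catanzaro et al. [6]). *Every $T\in\Theta_n$ satisfies*
$$d^-n/2\le\sum_iL_i^-\le L_{\mathbf D}(T)\le\sum_iL_i^+\le d^+n/2.$$

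Hence, on a positive instance, every UBT has ratio at most $\rho=\sum_iL_i^+/\sum_iL_i^-\le d^+/d^-$. The algorithm of [6] guarantees the smaller of $\rho$ and $2+n\delta/(2\sum_iL_i^-)$, where $\delta=\max_{i,j,k}|d_{ik}-d_{ij}-d_{jk}|$.

Our only source of hardness is the following.

**Proposition 2.3** ([8]; [13]). *For every fixed integer $k\ge3$, it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from graphs that are not $k$-colorable.*

The case $k=5$ is due to Barto et al. [2]. Fei, Minzer, and Wang [8] obtained the general statement through a reduction of Guruswami and Sandeep [11]. A different proof, of a stronger statement, is given in [13]. Both [8] and [13] are preprints.

## 3 Distant leaves in unrooted binary trees

Up to polynomial factors, (1) is determined by its largest term. What matters, therefore, is which pairs of leaves a UBT can keep far apart. We start by bounding the number of mutually distant leaves.

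**Proposition 3.1.** *For $T\in\Theta_n$ and $2\le k\le n$, we have $\gamma_k(T)\le2+2(n-3)/k$. In particular, $\gamma_3(T)\le2n/3$. Moreover, some shape $Y_n$ has $\gamma_3(Y_n)=\lfloor2n/3\rfloor$.*

*Proof.* As $T$ has $n-2$ internal vertices, the subtree spanned by $k$ leaves has at most $n+k-3$ edges. A closed walk around this subtree uses each edge twice and splits into $k$ paths between distinct leaves. One of these paths has length at most $2(n+k-3)/k$.

To obtain $Y_n$, take three paths with a common end, whose lengths sum to $n$ and differ by at most one. Attach a leaf to each vertex of degree 2. The resulting UBT has $n$ leaves, and the other ends of the three paths are at pairwise distance at least $n-\lceil n/3\rceil=\lfloor2n/3\rfloor$. □

The next statement is a form of the classical duality between packing and covering in trees; compare [12]. We include a proof for completeness.

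**Proposition 3.2.** *Let $t\ge0$ and $k\ge1$. Suppose that $T\in\Theta_n$ has no $k+1$ leaves at pairwise distance greater than $t$. Then $\Gamma$ can be partitioned in polynomial time into at most $k$ classes so that $\tau_{yz}\le t$ within each class. The hypothesis holds whenever $t\ge2+2(n-3)/(k+1)$.*

*Proof.* Fix a vertex $o$. Among the leaves not yet classified, choose a leaf $x$ farthest from $o$. Form a class from all unclassified leaves within distance $t$ of $x$, and repeat. For $y$ and $z$ in this class, (2) gives
$$\tau_{yz}+\tau_{ox}\le\max\{\tau_{xy}+\tau_{oz},\ \tau_{xz}+\tau_{oy}\}\le t+\tau_{ox}.$$
The chosen leaves are at pairwise distance greater than $t$, so there are at most $k$ classes. The last assertion follows from Proposition 3.1. □

In particular, the pairs of leaves at distance greater than $2n/3$ form a bipartite graph. Those at distance greater than $(n+1)/2$ form a 3-colorable graph.

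A long path must carry many leaves near its middle. These leaves will serve as separators in our algorithm.

**Proposition 3.3.** *For every $T\in\Theta_n$ and every integer $r\le n$, at least $2r-n$ leaves have eccentricity at most $r$.*

*Proof.* Let $v_0,\dots,v_p$ be a longest path. If $p\le r$, all $n$ leaves qualify. We may therefore assume that $n/2<r<p\le n-1$.

The $p-1$ pendant subtrees of the path contain $n-2$ leaves in total. Hence at most $n-1-p$ of them contain more than one leaf. If the pendant subtree at $v_q$ is a single leaf, then by (3) this leaf has eccentricity $1+\max\{q,p-q\}$. This is at most $r$ for the $2r-p-1$ indices with $p-r+1\le q\le r-1$. At least $(2r-p-1)-(n-1-p)=2r-n$ of these indices carry a single leaf. □

Finally, if a tree nearly attains the bound $\gamma_3\le2n/3$, only a few of its leaves can belong to distant pairs.

**Proposition 3.4.** *Let $s\ge10$ be an integer and let $t=2n/3-s$. If $\gamma_3(T)>t$, then all distances in $T$ are at most $t+3s$, and at most $8s$ leaves have eccentricity greater than $t$.*

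*Proof.* Take leaves $a_1,a_2,a_3$ at pairwise distance greater than $t$, and let $o$ be the vertex common to the three paths between them. Put $\ell_r=\tau_{oa_r}$. Let $n_r$ be the number of leaves of $T$ in the component of $T-o$ that contains $a_r$. By counting pendant subtrees, every leaf in this component is within distance $n_r$ of $o$. In particular, $\ell_r\le n_r$, and so
$$n_1=n-n_2-n_3\le n-\ell_2-\ell_3<n/3+s.$$
The same holds for $n_2$ and $n_3$. Every leaf is thus at distance less than $n/3+s$ from $o$. This proves the first assertion. It also gives $\ell_r>t-(n/3+s)=n/3-2s$.

The three paths from $o$ to $a_1,a_2,a_3$ have $\ell_1+\ell_2+\ell_3-3$ pendant subtrees, which contain $n-3$ leaves in total. Since $2(\ell_1+\ell_2+\ell_3)>3t=2n-3s$, fewer than $3s/2$ of these subtrees contain more than one leaf.

Let $q=\lfloor n/3\rfloor-2s$, and consider the vertices of the three paths at distances $1,\dots,q-1$ from $o$. The number of them whose pendant subtree is a single leaf is at least
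$$3(q-1)-3s/2\ \ge\ n-5-15s/2\ \ge\ n-8s.$$
Each such leaf has eccentricity at most $q+n/3+s\le t$. □

## 4 An approximation algorithm for general instances of the BMEP

The algorithm splits the items into two classes and pushes those with large entries towards opposite ends of a caterpillar. Its first step is a known method for finding a bipartition of minimum diameter [1].

> **Algorithm 1: Sorted Caterpillar**
>
> **Input:** a dissimilarity matrix $\mathbf D$ on $\Gamma$. **Output:** a UBT $C$ on $\Gamma$.
>
> 1. Compute a maximum spanning tree of the complete graph on $\Gamma$ with weights $d_{ij}$. Let $A$ and $B$ be its two color classes.
> 2. List the items of $A$ by nonincreasing $\mu_i$, followed by the items of $B$ by nondecreasing $\mu_i$.
> 3. Return the caterpillar $C$ with this order.

With Prim's method, the algorithm takes $O(n^2)$ steps, and it accesses the entries only by comparing them. Suppose that the instance is nearly rooted, with $d_{pq}=k<d_{12}\le\dots\le d_{1n}$ for all distinct $p,q\ne1$. Then the spanning tree is the star centered at item 1, and $C$ is, up to ties, the optimal caterpillar of [6, Proposition 3.3].

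For the analysis, fix an optimal tree $T^*$, with distances $\tau^*$ and eccentricities $e^*$. Put
$$\lambda=\max_{i\ne j}d_{ij}2^{-\tau^*_{ij}}>0.$$
Then
$$OPT\ge2\lambda,\qquad d_{ij}\le\lambda2^{\tau^*_{ij}},\qquad\mu_i\le\lambda2^{e^*(i)}.\tag{4}$$
For real $t\ge0$, let $H_t$ be the graph on $\Gamma$ whose edges are the pairs with $d_{ij}>\lambda2^t$. By (4), every edge of $H_t$ has $\tau^*_{ij}>t$. Applying the Kraft equality to the remaining pairs gives, for every $T\in\Theta_n$,
$$L_{\mathbf D}(T)\le n\lambda2^{t-1}+2\sum_{\{i,j\}\in E(H_t)}d_{ij}2^{-\tau_{ij}}.\tag{5}$$

**Proposition 4.1.** *If $H_t$ is bipartite, then*
$$L_{\mathbf D}(C)\le\frac n4\left(2^t+n\,2^{n-\lfloor t\rfloor}\right)OPT.$$

*Proof.* Let $\{i,j\}$ be an edge of $H_t$. Every edge on the path from $i$ to $j$ in the maximum spanning tree has weight at least $d_{ij}$. This path therefore lies in $H_t$, and it has odd length because $H_t$ is bipartite. So we may assume that $i\in A$ and $j\in B$.

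Let $r$ be the integer with $\lambda2^r<d_{ij}\le\lambda2^{r+1}$. Then $\lfloor t\rfloor\le r<n$. By Proposition 3.3, at least $2r-n$ items $k$ satisfy $e^*(k)\le r$. For each of them, (4) gives
$$\mu_k\le\lambda2^r<d_{ij}\le\min\{\mu_i,\mu_j\}.$$
Whether $k$ belongs to $A$ or to $B$, it is listed strictly between $i$ and $j$. Hence $\tau_{ij}\ge2r-n+1$ in $C$, and
$$d_{ij}2^{-\tau_{ij}}\le\lambda2^{n-r}\le\lambda2^{n-\lfloor t\rfloor}.$$
As $H_t$ has at most $n^2/4$ edges, the statement follows from (5) and $OPT\ge2\lambda$. □

**Proposition 4.2.** *On every instance of the BMEP, Algorithm 1 has approximation ratio at most $n\,4^{n/3}$.*

*Proof.* By Proposition 3.2 applied to $T^*$ with $k=2$, the graph $H_{2n/3}$ is bipartite. Proposition 4.1 then bounds the ratio by $\frac n4(2^{2n/3}+n2^{\lceil n/3\rceil})$. Since $n\le3\cdot2^{(n-2)/3}$ for $n\ge3$, we have $n2^{\lceil n/3\rceil}\le3\cdot2^{2n/3}$. □

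**Remark 4.3.** No analysis that compares a solution with the lower bound $\sum_iL_i^-$ can give a base below 2. Let $Q$ be a set of $q=\lceil\sqrt n\rceil\ge3$ items. Set $d_{ij}=1+2^{-n}$ for pairs within $Q$, and $d_{ij}=2^{-n}$ for all other pairs.

For $i\in Q$, consider a caterpillar that starts with $i$ and ends with $Q\setminus\{i\}$. These caterpillars show that
$$\sum_iL_i^-\le n2^{-n-1}+q^22^{q-n}.$$
On the other hand, Proposition 3.1 gives $OPT\ge2^{-1-2n/q}$. Hence $OPT/\sum_iL_i^-\ge2^{n-O(\sqrt n)}$. Since also $\delta\ge1$, both guarantees of [6] are at least $2^{n-O(\sqrt n)}$ on this positive instance.

**A simple example.** Let three items have pairwise dissimilarity 1, and let all other entries be 0. Algorithm 1 puts two of the three items in a cherry, so $L_{\mathbf D}(C)\ge1/2$. The shape $Y_n$ gives $OPT\le6\cdot2^{-\lfloor2n/3\rfloor}$. Proposition 4.2 is therefore tight up to a factor $O(n)$.

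## 5 Lower bounds on the approximation ratio of the BMEP

We use the construction of Fiorini and Joret [9], who pad a graph with isolated vertices and place its three color classes at the ends of a tree like $Y_n$. Their analysis recovers a 3-coloring from a good tree. We instead recover a $k$-coloring from a much worse tree, and we allow arbitrary shapes and positive entries.

Let $G$ be a graph on $\{1,\dots,m\}$, and let $n\ge m$ and $R\ge1$. Define $\mathbf D(G,n,R)$ by $d_{ij}=R$ if $\{i,j\}\in E(G)$, and $d_{ij}=1$ for all other pairs of distinct items.

**Proposition 5.1.** *Let $\mathbf D=\mathbf D(G,n,R)$.*

*(i) If $G$ is 3-colorable, then every shape $S$ with $n$ leaves has a labeling $T$ with*
$$L_{\mathbf D}(T)\le n/2+m^2n^24^{m+1}R\,2^{-\gamma_3(S)}.$$

*(ii) Let $k\ge1$ be an integer. From any $T\in\Theta_n$ with*
$$L_{\mathbf D}(T)\le R\,2^{-2-2n/(k+1)},\tag{6}$$
*a $k$-coloring of $G$ can be computed in polynomial time.*

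*Proof.* (i) Put $g=\gamma_3(S)$ and $w=m+1+\log n$. We claim that some labeling has $\tau_{ij}\ge g-2w$ on all edges of $G$. This is trivial if $g\le2w$.

Otherwise, take leaves $a_1,a_2,a_3$ at pairwise distance at least $g$. Follow the path from $a_r$ to one of the other two, and consider its first $m$ pendant subtrees. Each is a rooted binary tree with at most $n$ leaves, so it has a leaf at depth at most $\log n$. This yields a set $Z_r$ of $m$ leaves within distance $w$ of $a_r$. Leaves from different sets $Z_r$ are at distance at least $g-2w>0$. Placing the $r$-th color class in $Z_r$ proves the claim.

In this labeling, the edges of $G$ contribute at most $m^2R\,2^{2w-g}$ to (1). The other pairs contribute at most $n/2$, by the Kraft equality.

(ii) Put $t=2+2n/(k+1)$. Every edge $\{i,j\}$ of $G$ satisfies $2R\,2^{-\tau_{ij}}\le L_{\mathbf D}(T)\le R\,2^{-t}$, so $\tau_{ij}>t$. The partition of Proposition 3.2 is therefore a proper $k$-coloring of $G$. □

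**Proposition 5.2.** *Fix $\varepsilon>0$. Let $R_n$ be positive integers and $S_n$ be shapes with $n$ leaves, both computable in time polynomial in $n$. Consider instances whose off-diagonal entries lie in $\{1,R_n\}$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm achieves, for all large $n$,*

*(i) the ratio $2^{-\varepsilon n}\min\{R_n,\,4^{n/3}\}$ for the BMEP; or*

*(ii) the ratio $2^{-\varepsilon n}\min\{R_n,\,2^{\gamma_3(S_n)}\}$ for the FT-BMEP with shape $S_n$.*

*Proof.* Suppose that such an algorithm exists. Fix $k\ge3$ with $2/(k+1)<\varepsilon$. Given a graph $G$ on $m$ vertices, with $m$ large, put $n=m^2$ and run the algorithm on $\mathbf D(G,n,R_n)$. Let $M$ be the minimum appearing in its ratio.

If $G$ is 3-colorable, apply Proposition 5.1(i), with $S=Y_n$ in case (i) and $S=S_n$ in case (ii). It gives $OPT\le2^{O(\sqrt n)}R_n/M$. The returned tree then has value at most $R_n2^{-\varepsilon n+O(\sqrt n)}$, so it satisfies (6).

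If $G$ is not $k$-colorable, no tree satisfies (6), by Proposition 5.1(ii). Testing (6) thus solves the problem of Proposition 2.3 in polynomial time. □

**Corollary 5.3.** *Assume $\mathcal P\ne\mathcal{NP}$. The threshold of the BMEP is $4^{1/3}$. For every rational $\beta>0$, the threshold of the positive instances with $d^+/d^-\le2^{\beta n}$ is $2^{\min\{\beta,2/3\}}$.*

*Proof.* The upper bounds follow from Propositions 2.2 and 4.2. For the lower bounds, use Proposition 5.2(i) with $R_n=2^{\lfloor\beta n\rfloor}$, taking $\beta=1$ for the first assertion. □

**Remark 5.4.** The threshold is also $4^{1/3}$ for 0/1 matrices. To see this, replace the entries $R$ and $1$ by $1$ and $0$. Proposition 5.1 then holds with $R=1$ and without the term $n/2$, and the proof of Proposition 5.2(i) goes through with $M=4^{n/3}$.

**Remark 5.5.** For a given $k$, the proof excludes every base below $2^{2/3-2/(k+1)}$. The choice $k=3$ recovers the constant $2^{1/6}$ of [9]. The choice $k=5$ needs only [2] and gives $2^{1/3}$.

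## 6 On the approximation of the BMEP just below the threshold

One may ask whether the threshold could be established without Proposition 2.3, and how much can be gained in the lower-order terms. The next result reduces both questions to graph coloring. It uses no hardness theorem.

**Proposition 6.1.** *For every rational $\alpha\in[0,1]$, the following statements are equivalent.*

*(a) Some polynomial-time algorithm colors every 3-colorable graph on $m$ vertices with $O(m^\alpha)$ colors.*

*(b) Some polynomial-time algorithm for the BMEP has ratio $2^{2n/3-\Omega(n^{1/(1+\alpha)})}$ for all large $n$.*

*The equivalence also holds for randomized algorithms that succeed with probability at least $2/3$.*

*Proof.* Assume (b), with ratio $2^{2n/3-bn^{1/(1+\alpha)}}$ for a rational $b\in(0,1]$. Let $G$ be a 3-colorable graph on $m$ vertices, with $m$ large. Put
$$n=\lceil(5m/b)^{1+\alpha}\rceil,\qquad R=2^n,\qquad k=\lceil2n/m\rceil=O(m^\alpha).$$
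Since $n=O(m^2)$, Proposition 5.1(i) with $S=Y_n$ shows that $\mathbf D(G,n,R)$ has $OPT\le R\,2^{3m-2n/3}$. The ratio of the algorithm is at most $2^{2n/3-5m}$, so it returns a tree of value at most $R\,2^{-2m}$. As $2+2n/(k+1)\le2+m\le2m$, this tree satisfies (6) and yields a $k$-coloring. This proves (a).

Conversely, assume (a), with at most $am^\alpha$ colors for an integer $a\ge1$. Put
$$s=\left\lfloor\left(\frac n{32a}\right)^{1/(1+\alpha)}\right\rfloor,\qquad t=\frac{2n}3-s.$$
For large $n$, we have $s\ge10$ and $t\ge(n+1)/2$.

We generate a list of candidate trees and return the best one. The first candidate is the output $C$ of Algorithm 1. Then, for each entry $\theta$ of $\mathbf D$, including 0, we proceed as follows.

1. Form the graph on $\Gamma$ whose edges are the pairs with $d_{ij}>\theta$.
2. Run the coloring algorithm on its nonisolated vertices, stopping it at its time bound.
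3. If it returns a proper coloring, list the color classes one after another. Insert $3s$ isolated items between consecutive classes, and put the unused items at the end. If there are enough isolated items, add the caterpillar with this order to the candidates.

We show that some candidate has ratio at most $n^22^t$, which proves (b).

If $H_t$ is bipartite, then $C$ has this property by Proposition 4.1, since $n-\lfloor t\rfloor\le n-t+1\le t$.

Suppose that $H_t$ is not bipartite. Proposition 3.2 then gives $\gamma_3(T^*)>t$. By Proposition 3.4 and (4), the graph $H_t$ has at most $8s$ nonisolated vertices, and every entry of $\mathbf D$ is at most $\lambda2^{t+3s}$. Moreover, $H_t$ is 3-colorable by Proposition 3.2, because $t\ge(n+1)/2$.

The graph $H_t$ is formed in step 1 when $\theta$ is the largest entry not exceeding $\lambda2^t$. It receives at most $8as^\alpha$ colors. The nonisolated items and the separators together need at most
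$$8s+3s\cdot8as^\alpha\le32as^{1+\alpha}\le n$$
items, so step 3 produces a candidate. In this candidate, every edge of $H_t$ has $\tau_{ij}\ge3s$, and hence $d_{ij}2^{-\tau_{ij}}\le\lambda2^t$. By (5), its value is at most $(n/2+n^2)\lambda2^t\le n^22^t\,OPT$.

Each direction depends on the success of a single call to the assumed algorithm. The randomized version therefore follows as well. □

For $\alpha=0$, the proposition says that a base below $4^{1/3}$ is achievable precisely when 3-colorable graphs can be efficiently colored with a constant number of colors. Any proof of Corollary 5.3 must therefore rule out such a coloring algorithm.

For $\alpha>0$, we can insert known algorithms. Wigderson's deterministic algorithm [15] uses $O(m^{1/2})$ colors, and the randomized algorithm in the preprint of Deguchi et al. [7] uses $O(m^{0.1537})$ colors. Both run in polynomial time.

**Corollary 6.2.** *The BMEP admits a deterministic polynomial-time algorithm with ratio $2^{2n/3-\Omega(n^{2/3})}$. Using [7], it admits a randomized one with ratio $2^{2n/3-\Omega(n^{0.866})}$.*

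## 7 On the approximation of the fixed-tree BMEP

We conclude by matching Proposition 5.2(ii) shape by shape. A caterpillar is no longer available, and a given shape has only a limited number of leaves of each eccentricity on each of its two sides. We handle this by rounding the requirements of the items and applying dynamic programming.

**Proposition 7.1.** *For every fixed rational $\varepsilon\in(0,1)$, the FT-BMEP admits a polynomial-time algorithm with ratio at most $n^22^{(1+\varepsilon)\gamma_3(S)}$, where $S$ is the input shape.*

*Proof.* Put $g=\gamma_3(S)$, and let $a$ and $b$ be the ends of a longest path of $S$. A leaf in the pendant subtree at a middle vertex of this path is at distance at least $\tau_{ab}/2$ from both ends. Hence $\tau_{ab}\le2g$. Define two sets of leaves,
$$X=\{x:\tau_{xb}>g\},\qquad X'=\{y:\tau_{ya}>g\}.$$
By (3), $X\cup X'$ is the set of leaves of eccentricity greater than $g$.

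No three leaves are at pairwise distance greater than $g$. Applied to triples containing $a$ and $b$, this shows that $X$ and $X'$ are disjoint. Applied to triples containing $b$, it shows that any two leaves of $X$ are within distance $g$, and the same holds for $X'$ by symmetry. Consequently, every pair of leaves at distance greater than $g$ has one end in $X$ and the other in $X'$.

For $x\in X$ and $y\in X'$, we have $\tau_{xb}+\tau_{ya}>2g\ge\tau_{xa}+\tau_{yb}$. Thus (2) gives $\tau_{xb}+\tau_{ya}\le\tau_{xy}+\tau_{ab}$, and therefore
$$\tau_{xy}\ge(e(x)-g)+(e(y)-g).\tag{7}$$

Now let $T^*$ be an optimal labeling of $S$, and define $\lambda$ and $H_t$ as in Section 4. Relations (4) and (5) remain valid. The value $\lambda$ is one of the $O(n^3)$ positive numbers $d_{ij}2^{-r}$ with $2\le r\le n-1$. The algorithm tries them all and keeps the best labeling found, so we may assume that $\lambda$ is known.

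Put $g_0=\lceil\varepsilon g\rceil$, $q=\lceil\log(1/\varepsilon)\rceil$, and $H=H_{g+g_0}$. For each nonisolated item $i$ of $H$, define its *demand* $w_i$ as the largest number in $\{g_0,2g_0,4g_0,\dots,2^qg_0\}$ such that $\mu_i>\lambda2^{g+w_i}$. Since $\mu_i\le\lambda2^{2g}$ and $2^qg_0\ge g$, we have
$$\lambda2^{g+w_i}<\mu_i\le\lambda2^{g+2w_i}.\tag{8}$$
Call a labeling *admissible* if it satisfies two conditions:

- every edge of $H$ has one end in $X$ and the other in $X'$;
- every nonisolated item $i$ occupies a leaf of eccentricity at least $g+w_i$.

The labeling $T^*$ is admissible, by (4) and (8).

In any admissible labeling $T$, an edge $\{i,j\}$ of $H$ has $\tau_{ij}\ge w_i+w_j$, by (7). By (8), it also has
$$d_{ij}\le\min\{\mu_i,\mu_j\}\le\lambda2^{g+w_i+w_j}.$$
Hence $d_{ij}2^{-\tau_{ij}}\le\lambda2^g$, and (5) gives
$$L_{\mathbf D}(T)\le n\lambda2^{g+g_0-1}+n^2\lambda2^g\le n^22^{(1+\varepsilon)g}\,OPT.$$

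It remains to find an admissible labeling. Each nontrivial component of $H$ is bipartite, and we must choose which of its two sides goes to $X$. For a given set of choices, record how many items of each demand go to $X$. This vector takes at most $(n+1)^{q+1}$ values, and it determines the corresponding numbers for $X'$. By processing the components one at a time, dynamic programming lists all attainable vectors, with one set of choices for each.

Whether the demands can be met depends only on this vector. To test it, treat $X$ and $X'$ separately, and assign the items in order of nonincreasing demand to the leaves in order of nonincreasing eccentricity. The test succeeds for the vector of $T^*$. Any successful assignment extends to an admissible labeling by placing the isolated items on the remaining leaves. The whole procedure takes $n^{O(q)}$ arithmetic operations. □

Combining Propositions 5.2(ii) and 7.1 gives the following result.

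**Corollary 7.2.** *Assume $\mathcal P\ne\mathcal{NP}$. Let $S_n$ be shapes computable in time polynomial in $n$, with $\gamma_3(S_n)/n\to\gamma$. Then the threshold of the FT-BMEP with shapes $S_n$ is $2^\gamma$.*

For instance, caterpillars have $\gamma_3=n/2+O(1)$, so their threshold is $\sqrt2$. By Propositions 3.1 and 7.1, the shapes $Y_n$ attain the largest possible threshold. The FT-BMEP with unrestricted shapes therefore has threshold $4^{1/3}$, the same as the BMEP.

## References

[1] T. Asano, B. Bhattacharya, M. Keil, and F. Yao. Clustering algorithms based on minimum and maximum spanning trees. In *Proceedings of the 4th Symposium on Computational Geometry*, pages 252–257, 1988.

[2] L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 68(4), 2021.

[3] P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

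[4] D. Catanzaro, M. Frohn, O. Gascuel, and R. Pesenti. A tutorial on the balanced minimum evolution problem. *European Journal of Operational Research*, 300(1):1–19, 2022.

[5] D. Catanzaro, M. Labbé, R. Pesenti, and J. J. Salazar-González. The balanced minimum evolution problem. *INFORMS Journal on Computing*, 24(2):276–294, 2012.

[6] D. Catanzaro, R. Pesenti, and F. Pisanu. A note on the approximability of the balanced minimum evolution problem. *Operations Research Letters*, 67:107438, 2026. CORE Reprint 3353.

[7] K. Deguchi, K. Kawarabayashi, H. Yoneda, and M. Yoneda. An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs. arXiv:2610.35859, 2026.

[8] Fei, Minzer, and Wang. Preprint on 4-to-1 games with perfect completeness, 2026. Corollary 1.7, as cited in [13].

[9] S. Fiorini and G. Joret. Approximating the balanced minimum evolution problem. *Operations Research Letters*, 40(1):31–35, 2012.

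[10] M. Frohn. On the approximability of the fixed-tree balanced minimum evolution problem. *Optimization Letters*, 15(6):2321–2329, 2021.

[11] V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. In *Proceedings of ICALP*, 2020.

[12] A. Meir and J. W. Moon. Relations between packing and covering numbers of a tree. *Pacific Journal of Mathematics*, 61(1):225–233, 1975.

[13] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, September 2026.

[14] Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51(1):41–47, 2000.

[15] A. Wigderson. Improving the performance guarantee for approximate graph coloring. *Journal of the ACM*, 30(4):729–735, 1983.
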